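# Private Data Release over Multiple Tables from a Single Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghazi, Hu, Kumar, and Manurangsi (PODS 2023) showed how to privately release a synthetic dataset that answers many linear queries over a multi-table join. Their error is governed by the join size and the residual sensitivity, and their proof composes several mechanisms, each calibrated by earlier ones.

We give a short, self-contained proof of this theorem. Our algorithm, including its data-dependent calibration, has one explicit likelihood. Privacy follows by evaluating it at three collinear inputs, and accuracy follows by counting outcomes. The proof uses no composition theorem and no round-by-round probability estimate. It also gives a smaller additive error term and an integer-valued output.

## 1 Introduction

A synthetic dataset released under differential privacy (DP) [4, 5] can be queried repeatedly at no further privacy cost. For one table, private multiplicative weights [9, 10] produces such a dataset with error roughly the square root of the table size.

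Joins are harder because a single tuple may take part in many join results. The noise must then be adapted to the instance, although the appropriate amount is itself private. Ghazi, Hu, Kumar, and Manurangsi [8] solved this problem for arbitrary joins. This paper asks how little machinery their upper bound needs.

### 1.1 Problem Definition

**Joins and Linear Queries.** A join query consists of a constant number of attribute sets $\mathbf x_1,\dots,\mathbf x_m$. Let $\mathbb D$ be the finite domain of tuples over $\bigcup_i\mathbf x_i$, and let $\pi$ denote projection. An instance $\mathbf I=(R_1,\dots,R_m)$ specifies multiplicities $R_i:\mathrm{dom}(\mathbf x_i)\to\mathbb Z_{\ge0}$. Its join and join size are

$$J_{\mathbf I}(w)=\prod_{i=1}^m R_i(\pi_{\mathbf x_i}w)\quad(w\in\mathbb D),\qquad \mathrm{count}(\mathbf I)=\|J_{\mathbf I}\|_1 .$$

Let $\mathcal Q$ be a finite family of queries $q:\mathbb D\to[-1,1]$, and put $\|v\|_{\mathcal Q}=\max_{q\in\mathcal Q}|\langle q,v\rangle|\le\|v\|_1$. We want a synthetic dataset $F:\mathbb D\to\mathbb Z_{\ge0}$ whose *error* $\|J_{\mathbf I}-F\|_{\mathcal Q}$ is small.

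This covers the setting of [8], where each query is a product of per-table queries. To obtain their output format, identify $w$ with $(\pi_{\mathbf x_i}w)_{i\le m}$ and extend $F$ by zero.

**DP Setting.** Two instances are *neighbors* if they differ by one in the multiplicity of one tuple of one table. An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-DP* if

$$\Pr[\mathcal A(\mathbf I)\in W]\le e^\epsilon\Pr[\mathcal A(\mathbf I')\in W]+\delta$$

for all neighbors $\mathbf I,\mathbf I'$ and all events $W$.

**Notation.** As in [8], we take $0<\epsilon\le O(1)$ and $0<\delta\le1/2$, and set

$$\lambda=\frac{\log(1/\delta)}{\epsilon},\qquad \beta=\frac1\lambda,\qquad f^{\rm upper}=(\log|\mathbb D|)^{1/4}\sqrt{\lambda\log|\mathcal Q|}.$$

We assume $|\mathbb D|,|\mathcal Q|\ge2$, so that $f^{\rm upper}>0$.

### 1.2 Prior Work

The main theorem of [8] is stated in terms of the residual sensitivity $\mathrm{RS}^\beta$ of Dong and Yi [3], defined in Section 2.

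**Theorem 1.1 ([8]).** *For every join query and family $\mathcal Q$, there is an $(\epsilon,\delta)$-DP algorithm that on every instance $\mathbf I$, with probability at least $1-1/\mathrm{poly}(|\mathcal Q|)$, outputs a synthetic dataset with error*

$$O\Big(\Big(\sqrt{\mathrm{count}(\mathbf I)\cdot\mathrm{RS}^\beta(\mathbf I)}+\mathrm{RS}^\beta(\mathbf I)\sqrt\lambda\Big)f^{\rm upper}\Big).$$

The proof in [8], the only one we know of, has three stages:

1. Perturb $\ln\mathrm{RS}^\beta$ with truncated Laplace noise.
2. Use the result to calibrate a noisy join size.
3. Run the algorithm of Hardt, Ligett, and McSherry [9], whose rounds each use the exponential mechanism [12] and a Laplace measurement.

Privacy comes from advanced composition across rounds and basic composition across stages. Accuracy comes from two tail bounds per round and a relative-entropy potential comparing vectors of different mass.

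For a single table, the measurements are known to be unnecessary: multiplicative weights can play against a privately selected best response (see [15] for this game formulation). Two recent papers on pure DP are closest to our argument. Fitzsimons [6] writes the likelihood of this selection-only process in log-sum-exp form and evaluates it at inputs that are not databases. Zou [16] bounds the curvature of the log-likelihood and observes that a steep slope forces a much larger likelihood farther along the same line. We borrow the process, the formula, and both of Zou's observations. In those papers the sensitivity and the table size are public.

### 1.3 Our Results

We prove a slightly stronger statement. Call $S$ a *smooth bound* (cf. [13]) if, for all neighbors $\mathbf I,\mathbf I'$,

$$S(\mathbf I)\ge1,\qquad \|J_{\mathbf I}-J_{\mathbf I'}\|_1\le S(\mathbf I),\qquad S(\mathbf I')\le e^\beta S(\mathbf I).\tag{1}$$

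**Theorem 1.2.** *Let $S$ be a smooth bound and $c\ge1$ a constant. There is an $(\epsilon,\delta)$-DP algorithm that on every instance $\mathbf I$, with probability at least $1-|\mathcal Q|^{-c}$, outputs a synthetic dataset with error*

$$O\Big(\sqrt{\mathrm{count}(\mathbf I)\,S(\mathbf I)}\cdot f^*+\lambda S(\mathbf I)\Big),\qquad f^*=\big(\log|\mathbb D|\log(1/\delta)\big)^{1/4}\sqrt{\frac{\log|\mathcal Q|}{\epsilon}} .$$

Theorem 1.1 follows by taking $S=\max\{1,\mathrm{RS}^\beta\}$ (Fact 2.1), because both $f^*$ and $\sqrt\lambda$ are $O(f^{\rm upper})$. The factor $f^*$ is the familiar single-table rate.

**What Is Simpler.** Substituting the selection-only analysis of [6] into [8] would remove the Laplace measurements. It would keep the three dependent stages, both levels of composition, and a per-round accuracy estimate. We remove these with two observations.

- *Calibration fits inside the same likelihood.* The padded join size $\mathrm{count}+\lambda S$ is multiplicatively stable, just as $S$ is. One Gaussian draw in the plane therefore perturbs both logarithms at once. This adds a quadratic to the log-likelihood, so a single curvature bound proves privacy for the whole algorithm.
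- *The likelihood also certifies accuracy.* The probability of each query sequence is exponentially small in its excess error. It then suffices to count the sequences.

Apart from the invariance of DP under post-processing, the only result we use without proof is Hoeffding's inequality. It serves only to make the output integral.

## 2 Preliminaries

**Residual Sensitivity.** For $E\subseteq[m]$, let $\mathbf x_E=\bigcup_{i\in E}\mathbf x_i$ and $\partial E=\mathbf x_E\cap\mathbf x_{[m]\setminus E}$. Set $T_\emptyset=1$ and

$$T_E(\mathbf I)=\max_{b\in\mathrm{dom}(\partial E)}\ \sum_{w\in\mathrm{dom}(\mathbf x_E):\,\pi_{\partial E}w=b}\ \prod_{i\in E}R_i(\pi_{\mathbf x_i}w).$$

The residual sensitivity is

$$\mathrm{RS}^\beta(\mathbf I)=\max_{i\in[m],\ a\in\mathbb Z_{\ge0}^m}e^{-\beta\|a\|_1}P_i(\mathbf I,a),\qquad P_i(\mathbf I,a)=\sum_{E\subseteq[m]\setminus\{i\}}T_E(\mathbf I)\prod_{h\notin E\cup\{i\}}a_h .$$

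The following fact, which [8] also uses, is all that we need about joins. Appendix A proves it for completeness.

**Fact 2.1 ([3]).** *$S=\max\{1,\mathrm{RS}^\beta\}$ is a smooth bound, and $S=O(\mathrm{RS}^\beta)$.*

**Log-Sum-Exp.** For a real vector $y$, let $L(y)=\ln\sum_w e^{y(w)}$. The first two derivatives of $s\mapsto L(y+sv)$ are the mean and variance of $v$ under the distribution proportional to $e^{y+sv}$. We will use

$$L(y)\ge\max_w y(w),\qquad \frac{d^2}{ds^2}L(y+sv)\le\|v\|_\infty^2 .\tag{2}$$

**Hoeffding's Inequality [11].** A sum of $N$ independent $[-1,1]$-valued variables exceeds its mean by more than $\tau>0$ with probability at most $e^{-\tau^2/(2N)}$.

**Extrapolation.** Throughout, let

$$\delta_0=\frac{\delta}{2+e^\epsilon},\qquad \gamma=\frac{\epsilon}{\sqrt{2\epsilon+4\ln(1/\delta_0)}}=\Theta\Big(\frac{\epsilon}{\sqrt{\log(1/\delta)}}\Big).$$

The next lemma is Zou's steep-slope observation [16], integrated over outcomes. It can also be read as a pointwise form of the conversion from concentrated to approximate DP [2].

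**Lemma 2.2.** *Let $(\nu_s)_{s\in\mathbb R}$ be positive probability densities on a common space. Let $G$ be an event such that $s\mapsto\ln\nu_s(o)+\gamma^2s^2$ is convex for every $o\in G$. Then every event $W$ satisfies*

$$\nu_0(W\cap G)\le e^\epsilon\nu_{-1}(W)+\delta_0 .$$

*Proof.* Take $s=2\ln(1/\delta_0)/\epsilon$, so that $\gamma^2(s+1)=\epsilon/2$. Suppose $o\in G$ and $\nu_0(o)>e^\epsilon\nu_{-1}(o)$. Convexity at the points $-1,0,s$ gives

$$\ln\frac{\nu_s(o)}{\nu_0(o)}\ \ge\ s\ln\frac{\nu_0(o)}{\nu_{-1}(o)}-\gamma^2s(s+1)\ \ge\ \frac{s\epsilon}{2}=\ln\frac1{\delta_0}.$$

Hence $\nu_0\le e^\epsilon\nu_{-1}+\delta_0\nu_s$ everywhere on $G$. Integrate over $W\cap G$ and use that $\nu_s$ has total mass one. ∎

## 3 Single-Likelihood Algorithm

Multiplicative weights needs upper bounds on the sensitivity and on the mass of its input. By (1), $\ln S$ changes by at most $\beta$ between neighbors, so it can be perturbed directly. This idea is used in [8], and with Gaussian noise in [14].

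The same idea fails for $\ln\mathrm{count}$, since one tuple can turn an empty join into a large one. Padding repairs it. Define

$$B(\mathbf I)=\mathrm{count}(\mathbf I)+\lambda S(\mathbf I),\qquad u(\mathbf I)=\big(\ln S(\mathbf I),\,\ln B(\mathbf I)\big).$$

For neighbors, (1) and $\beta\lambda=1$ give

$$B(\mathbf I')\le\mathrm{count}(\mathbf I)+(\beta+e^\beta)\lambda S(\mathbf I)\le e^{2\beta}B(\mathbf I).$$

Since the neighbor relation is symmetric,

$$\|u(\mathbf I)-u(\mathbf I')\|_2\le3\beta.\tag{3}$$

### 3.1 Our Algorithm

Add to $\mathbb D$ a dummy point $\bot$ at which $J_{\mathbf I}$ and all queries vanish. This standard slack coordinate absorbs any overestimate of the join size. Let $\mathcal Q^\pm$ be the list of the $2|\mathcal Q|$ signed queries $\pm q$, and set

$$d=\ln(|\mathbb D|+1)\ge1,\qquad \ell=\ln(2|\mathcal Q|),\qquad \sigma=\frac{3\beta}{\gamma},\qquad r=\sigma\sqrt{2\ln(1/\delta_0)} .$$

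Since $\sigma=O(1/\sqrt{\log(1/\delta)})$, we have $r=O(1)$.

> **Algorithm 1:** $\mathrm{Release}(\mathbf I)$
>
> 1. Draw $z\in\mathbb R^2$ from $\mathcal N(u(\mathbf I),\sigma^2\mathrm{Id})$, conditioned on $\|z-u(\mathbf I)\|_2\le r$.
> 2. Set $\Delta=e^{z_1+r}$ and $N=\lceil e^{z_2+r}\rceil$. Then set $k=\lceil\gamma N\sqrt d/(\Delta\ell)\rceil$, $\eta=\sqrt{d/k}$, and $\theta=\gamma/(\Delta\sqrt k)$.
> 3. For $t=1,\dots,k$:
>    - let $p_t$ be the distribution on $\mathbb D\cup\{\bot\}$ proportional to $e^{\eta(q_1+\dots+q_{t-1})}$;
>    - draw $q_t\in\mathcal Q^\pm$ with probability proportional to $e^{\theta\langle q_t,\,J_{\mathbf I}-Np_t\rangle}$.
> 4. Draw $N$ independent points from $\bar p=\frac1k\sum_tp_t$. Return their histogram $F$ on $\mathbb D$, discarding $\bot$.

Because $r=O(1)$ and $B\ge\lambda=\Omega(1)$, every run satisfies

$$S(\mathbf I)\le\Delta\le O(S(\mathbf I)),\qquad B(\mathbf I)\le N\le O(B(\mathbf I)).\tag{4}$$

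Call $\omega=(q_1,\dots,q_k)$ the *transcript*. Steps 2 and 3 make sense for any $z\in\mathbb R^2$ and any real vector $J$ in place of $J_{\mathbf I}$. They produce $\omega$ with probability $\mu_{z,J}(\omega)$, where

$$\ln\mu_{z,J}(\omega)=\theta\sum_{t=1}^k\langle q_t,J-Np_t\rangle-\sum_{t=1}^kL\Big(\big(\theta\langle q,J-Np_t\rangle\big)_{q\in\mathcal Q^\pm}\Big).\tag{5}$$

Once $(z,\omega)$ is fixed, so are $N$, $k$, $\theta$, and every $p_t$. Thus (5) depends on $J$ only where shown.

### 3.2 Privacy Analysis

**Lemma 3.1.** *Algorithm 1 is $(\epsilon,\delta)$-DP.*

*Proof.* Step 4 is a post-processing of $(z,\omega)$, so it suffices to treat this pair. Let neighbors $\mathbf I,\mathbf I'$ give rise to $(u,J)$ and $(u',J')$. For $s\in\mathbb R$, put $u_s=u+s(u-u')$ and $J_s=J+s(J-J')$, and define

$$\nu_s(z,\omega)=\frac{1}{2\pi\sigma^2}\,e^{-\|z-u_s\|_2^2/(2\sigma^2)}\,\mu_{z,J_s}(\omega).$$

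This is a probability density, with respect to Lebesgue measure in $z$ and counting measure in $\omega$.

Let $G$ be the event $\|z-u\|_2\le r$. On $G$ we have $\|J-J'\|_{\mathcal Q}\le S(\mathbf I)\le\Delta$. So (2), (3), and (5) give

$$\frac{d^2}{ds^2}\ln\nu_s(z,\omega)\ \ge\ -\frac{\|u-u'\|_2^2}{\sigma^2}-k\theta^2\Delta^2\ \ge\ -2\gamma^2,$$

and Lemma 2.2 applies.

A planar Gaussian with covariance $\sigma^2\mathrm{Id}$ lands farther than $r$ from its mean with probability exactly $e^{-r^2/(2\sigma^2)}=\delta_0$. On input $\mathbf I$, the law of $(z,\omega)$ is $\nu_0$ conditioned on $G$, and $\nu_0(G)=1-\delta_0$. On input $\mathbf I'$, it is likewise $\nu_{-1}$ conditioned on an event of probability $1-\delta_0$. Therefore every event $W$ satisfies

$$\Pr_{\mathbf I}[W]\ \le\ \nu_0(W\cap G)+\delta_0\ \le\ e^\epsilon\nu_{-1}(W)+2\delta_0\ \le\ e^\epsilon\Pr_{\mathbf I'}[W]+(2+e^\epsilon)\delta_0 .$$

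The last term is $\delta$. ∎

### 3.3 Error Analysis

Fix any $z$ that Step 1 can produce. Write $J=J_{\mathbf I}$ and $\mathrm{err}(\omega)=\|J-N\bar p\|_{\mathcal Q}$.

**Lemma 3.2.** *Every transcript satisfies $\ \ln\mu_{z,J}(\omega)\le\theta k\big(\tfrac32N\eta-\mathrm{err}(\omega)\big)$.*

*Proof.* Choose $q\in\mathcal Q^\pm$ with $\langle q,J-N\bar p\rangle=\mathrm{err}(\omega)$. By (2), the second sum in (5) is at least

$$\theta\sum_t\langle q,J-Np_t\rangle=\theta k\,\mathrm{err}(\omega).$$

The first sum is bounded by the usual regret calculation [7]. Let $y_t=q_1+\dots+q_t$. Taylor's theorem and (2) give $L(\eta y_t)\le L(\eta y_{t-1})+\eta\langle q_t,p_t\rangle+\eta^2/2$, and $L(0)=d=k\eta^2$. Also, $J\ge0$ has mass at most $N$, and $\max_wy_k(w)\ge y_k(\bot)=0$. Hence

$$\eta\langle y_k,J\rangle\ \le\ N\max_w\eta y_k(w)\ \le\ N L(\eta y_k)\ \le\ N\Big(\eta\sum_t\langle q_t,p_t\rangle+\tfrac32k\eta^2\Big).$$

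Dividing by $\eta$ gives $\sum_t\langle q_t,J-Np_t\rangle\le\frac32Nk\eta$. Substitute both bounds into (5). ∎

We now count whole transcripts, in the way that [1, 12] count the candidates of a single exponential mechanism.

*Proof of Theorem 1.2.* Privacy is Lemma 3.1. There are $e^{\ell k}$ transcripts. By Lemma 3.2, each one that violates

$$\mathrm{err}(\omega)\le\tfrac32N\eta+(c+1)\ell/\theta\tag{6}$$

has probability at most $e^{-(c+1)\ell k}$. So (6) fails with probability at most $e^{-c\ell}$.

Let $\kappa=\gamma N\sqrt d/(\Delta\ell)$, so that $k=\lceil\kappa\rceil$, and define

$$\alpha=\sqrt{N\Delta\ell\sqrt d/\gamma}\ =\ N\sqrt{d/\kappa}\ =\ \Delta\ell\sqrt\kappa/\gamma .$$

If $\kappa\ge1$, then $\kappa\le k\le2\kappa$, so $N\eta\le\alpha$ and $\ell/\theta\le\sqrt2\,\alpha$. In this case (6) gives $\mathrm{err}(\omega)=O(\alpha)$. If $\kappa<1$, then $\mathrm{err}(\omega)\le2N\le2\alpha$ for every transcript.

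For Step 4, condition on $\omega$ and apply Hoeffding's inequality to each of the $e^\ell$ signed queries. Except with probability $e^{-c\ell}$,

$$\|F-N\bar p\|_{\mathcal Q}\le\sqrt{2(c+1)N\ell}.$$

This is $O(\alpha)$, because $\Delta,d\ge1$ and $\gamma=O(1)$.

Thus, with probability at least $1-2e^{-c\ell}\ge1-|\mathcal Q|^{-c}$, the error is $O(\alpha)$. It is also always at most $\|J\|_1+\|F\|_1\le2N$. By (4), it is therefore

$$O\Big(\min\Big\{\sqrt{B(\mathbf I)S(\mathbf I)}\cdot f^*,\ B(\mathbf I)\Big\}\Big).$$

If $\mathrm{count}(\mathbf I)\ge\lambda S(\mathbf I)$, use the first term with $B(\mathbf I)\le2\,\mathrm{count}(\mathbf I)$. Otherwise use the second with $B(\mathbf I)\le2\lambda S(\mathbf I)$. ∎

## 4 Conclusions and Discussion

We derived the general upper bound of [8] from two pointwise estimates on formula (5). A lower bound on its curvature gives privacy, and an upper bound on its value gives accuracy.

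**Beyond Joins.** Section 3 uses only (1) and the nonnegativity of $J_{\mathbf I}$. Theorem 1.2 therefore holds for any nonnegative vector-valued view of a database that admits a smooth bound.

**Scope and Constants.** We have not revisited the lower bounds of [8] or its refinement for hierarchical joins. Nor have we optimized constants. The factor $e^{2r}$ hidden in (4) is large, and an implementation would need tighter calibration.

## A Missing Proof in Section 2

*Proof of Fact 2.1 (following [3]).* Let $\mathbf I'$ differ from $\mathbf I$ at tuple $w^*$ of table $j$. If $j\notin E$, then $T_E$ is unchanged. If $j\in E$, the sum indexed by $b$ in the definition of $T_E$ changes in absolute value by

$$\sum_{\substack{w\in\mathrm{dom}(\mathbf x_E)\\ \pi_{\partial E}w=b,\ \pi_{\mathbf x_j}w=w^*}}\ \prod_{i\in E\setminus\{j\}}R_i(\pi_{\mathbf x_i}w)\ \le\ T_{E\setminus\{j\}}(\mathbf I).\tag{7}$$

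The inequality holds because these tuples $w$ have distinct projections to $\mathbf x_{E\setminus\{j\}}$, and they all agree on $\partial(E\setminus\{j\})\subseteq\partial E\cup\mathbf x_j$.

For $E=[m]$, the left side of (7) is $\|J_{\mathbf I}-J_{\mathbf I'}\|_1$. The right side is $P_j(\mathbf I,0)\le\mathrm{RS}^\beta(\mathbf I)$. This gives the second condition in (1).

For any $E\ni j$, (7) gives $T_E(\mathbf I')\le T_E(\mathbf I)+T_{E\setminus\{j\}}(\mathbf I)$. Writing $\mathbf e_j$ for the $j$th unit vector, we get for $i\ne j$

$$P_i(\mathbf I',a)\ \le\ P_i(\mathbf I,a)+\sum_{E\subseteq[m]\setminus\{i,j\}}T_E(\mathbf I)\prod_{h\notin E\cup\{i,j\}}a_h\ =\ P_i(\mathbf I,a+\mathbf e_j).$$

For $i=j$ the two outer expressions are equal, since $P_j$ involves neither $R_j$ nor $a_j$. Multiplying by $e^{-\beta\|a\|_1}$ and maximizing gives $\mathrm{RS}^\beta(\mathbf I')\le e^\beta\,\mathrm{RS}^\beta(\mathbf I)$, the third condition. Taking the maximum with $1$ preserves both conditions and supplies the first.

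Finally, $a=(1,\dots,1)$ and the term $E=\emptyset$ show that $\mathrm{RS}^\beta\ge e^{-\beta m}=\Omega(1)$. Hence $\max\{1,\mathrm{RS}^\beta\}=O(\mathrm{RS}^\beta)$. ∎
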